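\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\post}[1]{\langle #1\rangle}

\title{Sharp thresholds for minimaxity under the half-Cauchy prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maruyama and Matsuda (2024) proved, by interval arithmetic, that the half-Cauchy prior on the global scale gives a minimax estimator of a $p$-variate normal mean when $p\geq7$. We show that this estimator is minimax if and only if $p\geq6$. We also allow the prior to have an arbitrary scale $\tau$. For $p\geq6$, minimaxity holds for every $\tau\geq1$. For $p=5$, it fails at $\tau=1$ but holds for every $\tau\geq7$. As $p\to\infty$, the scale at which minimaxity is lost is $(2/e)^{p/2+o(p)}$. The main tool is a risk formula that is linear in the posterior shrinkage coefficient. All proofs can be checked by hand.
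\end{abstract}

\section{Introduction}\label{sec:intro}
Let the observation $y$ and its mean $\beta$ follow the hierarchy
\begin{equation}\label{model}
y\mid\beta\sim\mathcal N_p(\beta,I_p),\qquad
\beta\mid\kappa\sim\mathcal N_p\Bigl(0,\frac{1-\kappa}{\kappa}I_p\Bigr),\qquad
\kappa\sim\pi(\kappa),
\end{equation}
with $0<\kappa<1$. Under the loss $\|\hat\beta-\beta\|^2$ the Bayes estimator is
\begin{equation}\label{bayes}
\hat\beta(y)=(1-E[\kappa\mid y])\,y,
\end{equation}
and it is minimax exactly when its risk $R(\beta)$ is at most $p$ for all $\beta$. If $\lambda=\sqrt{(1-\kappa)/\kappa}$ has the half-Cauchy density $2\tau/\{\pi(\tau^2+\lambda^2)\}$ with scale $\tau>0$, then $\kappa$ has density
\begin{equation}\label{half}
\pi_\tau(\kappa)=\frac{\tau}{\pi}\,
\frac{\kappa^{-1/2}(1-\kappa)^{-1/2}}{1+(\tau^2-1)\kappa}.
\end{equation}
We write $\hat\beta_\tau$ for the corresponding estimator \eqref{bayes}. It is proper Bayes with bounded risk, and hence admissible.

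\citet{Gelman} recommended half-Cauchy priors for hierarchical models. \citet{PS} advocated $\tau=1$ as a default, partly because of its numerically computed risk. \citet{MM24} proved that $\hat\beta_1$ is minimax for $p\geq7$. We determine all dimensions in which it is minimax.

\begin{theorem}\label{thm:main}
The Bayes estimator $\hat\beta_1$ under the standard half-Cauchy prior is minimax if and only if $p\geq6$.
\end{theorem}

This is the case $\tau=1$ of the next result.

\begin{theorem}\label{thm:scale}\leavevmode
\begin{enumerate}
\item For $p\geq6$, $\hat\beta_\tau$ is minimax for every $\tau\geq1$.
\item For $p=5$, $\hat\beta_\tau$ is minimax if $\tau\geq7$, and is not minimax if $\tau^2<3/2$.
\item For $p\leq4$, $\hat\beta_\tau$ is not minimax for any $\tau>0$.
\end{enumerate}
\end{theorem}

Part 3 is included for completeness, since \citet{Straw} showed that spherically symmetric proper Bayes minimax estimators do not exist below dimension five. By Parts 1 and 2, the half-Cauchy family contains such an estimator in every other dimension. For small scales we find the exact exponential rate at which minimaxity breaks down.

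\begin{theorem}\label{thm:small}
Fix $\theta>0$. The following hold for all sufficiently large $p$.
\begin{enumerate}
\item If $\theta>\sqrt{2/e}$, then $\hat\beta_\tau$ is minimax for every $\tau\geq\theta^p$.
\item If $\theta<\sqrt{2/e}$, then $\hat\beta_\tau$ is not minimax for any $\tau\leq\theta^p$.
\end{enumerate}
\end{theorem}

In particular, $\tau=p^{-1/2}$ and $\tau=p^{-1}$ give minimax estimators in high dimensions. We do not determine the exact set of minimax scales for a fixed $p\geq5$.

\citet{MM24} show that Stein's unbiased risk estimate never exceeds $p$. Numerically, this inequality is false for $p=6$ (see the end of Section~\ref{sec:risk}), so we work with the risk itself. We condition on the Poisson index of the noncentral chi-square distribution, as in \citet{JS} and \citet{Bar}. Combining the gamma identity of \citet{EM} with an integration by parts due to \citet{PS} then removes the quadratic term from the risk.

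The paper proceeds from a wider class of priors,
\begin{equation}\label{general}
\pi(\kappa)\propto\kappa^{a-1}(1-\kappa)^{b-1}h(\kappa),\qquad a>-p/2,\quad 0<b<1,
\end{equation}
where $h$ is positive and twice continuously differentiable on $[0,1]$. Minimaxity for priors of this form with $b\geq1$ was studied by \citet{Faith} and \citet{FSW}, and the monotonicity condition on $\kappa h'/h$ used below comes from that line of work. For $b<1$, \citet{Mar} and \citet{MM24} treated $h\equiv1$. \citet{MM23} treated general $h$, under conditions that exclude $a=b=1/2$. Section~\ref{sec:risk} derives the risk formula and a necessary condition for minimaxity under \eqref{general}, and Section~\ref{sec:general} gives a sufficient condition. Theorems~\ref{thm:main} and \ref{thm:scale} are proved in Section~\ref{sec:half}, and Theorem~\ref{thm:small} in Section~\ref{sec:small}. The technical lemmas are proved in the appendices.

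\section{Bayes estimators and a linear formula for the risk}\label{sec:risk}
For the prior \eqref{general}, put
\[
w=\frac{\|y\|^2}{2},\qquad q=\frac p2+a,\qquad \ep=1-b,\qquad
d=\frac p2-1-a-b,\qquad g(\kappa)=-\frac{\kappa h'(\kappa)}{h(\kappa)}.
\]
The posterior density of $\kappa$ is proportional to $\kappa^{q-1}(1-\kappa)^{b-1}h(\kappa)e^{-w\kappa}$. Denote posterior expectation by $\post{\cdot}$, and let
\[
k(w)=\post{\kappa},\qquad \phi(w)=wk(w),\qquad Q(w)=q-\post{(1-\kappa)g(\kappa)}.
\]
Then $0<k<1$ and $k'=k^2-\post{\kappa^2}<0$, and $\phi(w)\to q$ as $w\to\infty$. The derivative of $\kappa^q(1-\kappa)^bh(\kappa)e^{-w\kappa}$ integrates to zero over $(0,1)$, so
\begin{equation}\label{parts}
w\post{\kappa(1-\kappa)}=Q-(q+b)k.
\end{equation}
This is the identity in Proposition 1 of \citet{PS}. Substituting it in $\phi'=k+wk^2-w\post{\kappa^2}$ gives the Riccati equation
\begin{equation}\label{riccati}
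\phi'=\ep k-(1-k)(\phi-q)+Q-q.
\end{equation}
In particular $\phi$ and $\phi'$ are bounded. With $W=\|Y\|^2/2$, the identity of \citet{Stein} gives
\begin{equation}\label{sure}
R(\beta)=p-2E[D(W)],\qquad D=pk+2wk'-wk^2=k(p-2-\phi)+2\phi'.
\end{equation}

Let $E_s$ denote expectation when $W$ has the gamma density $w^{s-1}e^{-w}/\Gamma(s)$. Given $\beta$, the law of $W$ is a mixture of these densities with $s=p/2+J$, where $J$ is Poisson with mean $\|\beta\|^2/2$. Therefore
\[
R(\beta)=p-2E[D_J],\qquad D_j=E_{p/2+j}[D(W)],
\]
and $\hat\beta$ is minimax if $D_j\geq0$ for $j=0,1,\dots$.

\begin{lemma}\label{lem:risk}
For every $j\geq0$,
\begin{equation}\label{linear}
D_j=E_{p/2+j}\bigl[Q(W)-(j+a+b)k(W)\bigr].
\end{equation}
If $d>0$ and $j+a+b>0$, then, with $s=p/2-1+j$,
\begin{equation}\label{F}
D_j=\frac{s-d}{s}E_s\Bigl[\frac{F(W)}{W}\Bigr],\qquad
F(w)=w\Bigl\{\int_0^\infty Q(w+t)\Bigl(1+\frac tw\Bigr)^de^{-t}\,\rd t-\phi(w)\Bigr\}.
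\end{equation}
\end{lemma}

For example, the risk of $\hat\beta_1$ is $2E[(J+1)k(W)]-1$. The next lemma gives the necessary condition.

\begin{lemma}\label{lem:nec}
Let $\alpha=1-b+h'(0)/h(0)$. If $a>p/2-2$, or if $a=p/2-2$ and $\alpha>0$, then $R(\beta)>p$ for all sufficiently large $\|\beta\|$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:risk}.

For $\hat\beta_1$ with $p=6$, equations \eqref{riccati} and \eqref{sure} give $D=\phi(\phi-2)/w-2\phi+7$. Summing the series in \eqref{kummer} below gives $\phi(10)\approx3.890$ and $D(10)\approx-0.045$. This evaluation explains why we use Lemma~\ref{lem:risk}, and it plays no part in the proofs.

\section{Minimaxity under the wider class of priors}\label{sec:general}
Fix $b$. For $r>0$, let $k_r$ and $\phi_r$ be the functions $k$ and $\phi$ obtained when $h\equiv1$ and $q=r$. Set
\[
u_r(w)=\phi_r(w)-r,\qquad z_r(w)=wu_r(w),\qquad U_r=\sup_{w\geq0}u_r(w)\geq0.
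\]
Thus $U_r$ measures how far $\phi_r$ overshoots its limit. By \eqref{riccati},
\begin{equation}\label{uz}
u_r'=\ep k_r-(1-k_r)u_r,\qquad z_r'=\ep r-z_r+(\phi_r+1+\ep)u_r.
\end{equation}
Let $M(b,c,w)=\sum_{i\geq0}(b)_iw^i/\{(c)_i\,i!\}$, where $(b)_i$ is the rising factorial. Equations (A.2) and (A.5) of \citet{MM24} give
\begin{equation}\label{kummer}
u_r(w)=-r\,\frac{M(b-1,r+b,w)}{M(b,r+b,w)}.
\end{equation}

We assume in this section that
\begin{equation}\label{mono}
g\text{ is nondecreasing and }g(1)<q.
\end{equation}
Define
\begin{equation}\label{gamma}
\gamma(w)=\frac{\post{(1-\kappa)g(\kappa)}}{\post{1-\kappa}}\in[0,g(1)],\qquad r(w)=q-\gamma(w).
\end{equation}
Then \eqref{riccati} becomes
\begin{equation}\label{riccati2}
\phi'=\ep k-(1-k)\{\phi-r(w)\}.
\end{equation}
This is the equation for $\phi_r$ with a moving value of $r$, which lets us reduce general $h$ to $h\equiv1$.

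\begin{theorem}\label{thm:general}
Assume \eqref{mono}, $a\leq p/2-2-b$, and
\begin{equation}\label{cond}
U_r(r+U_r+2-b)\leq r(p-2-r)\qquad\text{for all }r\in[q-g(1),q].
\end{equation}
Then the (generalized) Bayes estimator under \eqref{general} is minimax.
\end{theorem}

\begin{proof}
Since $Q>0$, \eqref{linear} gives $D_j>0$ when $j+a+b\leq0$. For the other $j$, it suffices by \eqref{F} to prove $F\geq0$. Fix $w>0$ and write $r=r(w)$ and $\gamma=\gamma(w)$. We have $d\geq1$, so $\chi=1$ in Lemma~\ref{lem:F} below. If $\phi(w)\leq r$, Part 1 of that lemma gives $F(w)>0$. Otherwise we use its Part 2, Part 3 of Lemma~\ref{lem:U}, and $d+\gamma=p-1-b-r$ to get
\[
F(w)\geq r(p-1-b-r)-\ep r-U_r(r+U_r+2-b).
\]
The right side is nonnegative by \eqref{cond}.
\end{proof}

The proof relied on two lemmas, which are proved in Appendix~\ref{app:general}. We write $x^+=\max(x,0)$ and $I_\nu(w)=\int_0^\infty(1+t/w)^\nu e^{-t}\,\rd t$.

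\begin{lemma}\label{lem:F}
Assume \eqref{mono} and $d>0$. Fix $w>0$, and let $r=r(w)$, $\gamma=\gamma(w)$ and $\chi=\min\{1,I_{d-1}(w)\}$.
\begin{enumerate}
\item If $\phi(w)\leq r$, then $F(w)\geq\chi rd$.
\item If $\phi(w)>r$ or $w\geq\gamma$, then $F(w)\geq\chi r(d+\gamma)-z_r(w)^+$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:U}
Let $0<b<1$ and $r>0$.
\begin{enumerate}
\item $U_r\leq\min\{\ep r/b,\ \ep\sqrt{r/b}+\ep^2/b\}$.
\item $U_r/r$ is nonincreasing in $r$.
\item $z_r(w)\leq\ep r+U_r(r+U_r+2-b)$ for all $w\geq0$.
\end{enumerate}
\end{lemma}

For beta priors, the necessary and sufficient conditions now agree to first order in $p$.

\begin{corollary}\label{cor:beta}
Let $h\equiv1$. There is a constant $C_b$, depending only on $b$, such that the (generalized) Bayes estimator is minimax if
\[
-\frac p2<a\leq\frac p2-(1-b)\sqrt{\frac pb}-C_b.
\]
It is not minimax if $a\geq p/2-2$.
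\end{corollary}

\begin{proof}
Condition \eqref{cond} reads $p/2-2-a\geq U_q+U_q(U_q+2-b)/q$. By Part 1 of Lemma~\ref{lem:U}, the last term is bounded over $q>0$, and $U_q\leq\ep\sqrt{p/b}+\ep^2/b$ for $q\leq p$. This proves the first statement. The second is Lemma~\ref{lem:nec} with $\alpha=1-b$.
\end{proof}

For fixed $b$, the conditions of \citet{Mar} and of \citet[Theorem 3.1]{MM24} allow $a/p$ to reach at most $(3b-2)/(4-2b)$ and $3b/(8-2b)$, respectively, as $p\to\infty$. Both numbers are below the value $1/2$ attained in Corollary~\ref{cor:beta}.

\section{Half-Cauchy priors in a fixed dimension (Proof of Theorems~\ref{thm:main} and \ref{thm:scale})}\label{sec:half}
For \eqref{half}, let $\sigma=\tau^2-1$. Then
\[
a=b=\frac12,\qquad q=\frac{p+1}2,\qquad d=\frac p2-2,\qquad
g(\kappa)=\frac{\sigma\kappa}{1+\sigma\kappa}.
\]
When $\tau\geq1$, condition \eqref{mono} holds and $0\leq g<1$. Lemmas~\ref{lem:halfU}--\ref{lem:five}, used below, are stated at the end of the section.

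\medskip
\noindent[\textbf{Case $p\geq7$, $\tau\geq1$}]
We apply Theorem~\ref{thm:general}. Its condition on $a$ holds. Let $q-1<r\leq q$, so that $r>3$ and $p-2-r\geq q-3\geq1$. If $r\leq7/2$, Part 1 of Lemma~\ref{lem:halfU} gives
\[
U_r(r+U_r+3/2)\leq(r+2)/2\leq r\leq r(p-2-r).
\]
If $r\geq7/2$, the same part and Part 2 of Lemma~\ref{lem:U} give $U_r\leq r/7$. As $q\geq4$,
\[
\frac{U_r(r+U_r+3/2)}{r}\leq\frac{8q}{49}+\frac3{14}\leq q-3\leq p-2-r.
\]
Hence \eqref{cond} holds and $\hat\beta_\tau$ is minimax.

\medskip
\noindent[\textbf{Case $p=6$, $\tau\geq1$}]
Here $d=1$, and \eqref{F} becomes
\begin{equation}\label{Dsix}
D_j=\frac{E_{j+1}[F(W)]}{j+2}.
\end{equation}
Let $w_1=26/5$, and define
\begin{equation}\label{Z}
Z(w)=0\quad(w\leq w_1),\qquad
Z(w)=\int_{w_1}^w\Bigl(\frac wt\Bigr)^{11/2}e^{t-w}\,\rd t\quad(w>w_1).
\end{equation}
In Lemma~\ref{lem:F} we have $\chi=1$, $r=7/2-\gamma$ and $r(d+\gamma)=7/2+\gamma(5/2-\gamma)$. For $w\geq1$, Part 2 of that lemma and Part 1 of Lemma~\ref{lem:Z} give $F(w)\geq7/2-(7/4)Z(w)$. For $w<1$ we have $\phi(w)<1<r$, so Part 1 of Lemma~\ref{lem:F} gives $F(w)\geq r>7/4$. Thus, whatever the value of $\tau\geq1$,
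\[
F(w)\geq\frac74\bigl\{2-Z(w)-1_{\{w<1\}}\bigr\}\qquad\text{for all }w>0.
\]
For integers $m\geq1$ we have $E_m[1_{\{W<1\}}]\leq1/m!$. Part 2 of Lemma~\ref{lem:Z} now gives $E_m[F(W)]\geq0$. By \eqref{Dsix}, $\hat\beta_\tau$ is minimax.

\medskip
\noindent[\textbf{Case $p=5$, $\tau\geq7$}]
Here $d=1/2$, $r=3-\gamma$ and $\sigma\geq48$. We show that $F\geq0$. Since $(1+x)^{-1/2}\geq1-x/2$, we have $\chi\geq1-1/(2w)$. By Lemma~\ref{lem:F} we need only consider points with $\phi(w)>r$. At such points $w>2$, and it suffices to prove
\begin{equation}\label{goal5}
\frac{z_r(w)}r\leq\Bigl(\frac12+\gamma\Bigr)\Bigl(1-\frac1{2w}\Bigr).
\end{equation}

Suppose first that $\gamma\geq4/5$. The right side of \eqref{goal5} is at least $(13/10)\{1-1/(2w)\}$. This concave function exceeds $w/6$ at $w=2$ and $w=7$, and hence on $[2,7]$. For $w\geq7$ it is at least $169/140>6/5\geq(8-\gamma)/6$. So \eqref{goal5} follows from the first two bounds in Part 1 of Lemma~\ref{lem:five}.

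Suppose next that $\gamma<4/5$. By the third bound in that part, \eqref{goal5} holds if $\gamma(w+3/2)\geq31/4$. Part 2 of the same lemma gives
\[
\gamma\Bigl(w+\frac32\Bigr)\geq\sigma(1-\gamma)-\gamma>\frac{48}5-\frac45>\frac{31}4.
\]
Hence $\hat\beta_\tau$ is minimax.

\medskip
\noindent[\textbf{Case $p=5$ with $\tau^2<3/2$, and case $p\leq4$}]
For $p=5$ we have $a=p/2-2$ and $\alpha=3/2-\tau^2>0$. For $p\leq4$ we have $a>p/2-2$. In both cases Lemma~\ref{lem:nec} shows that $\hat\beta_\tau$ is not minimax. This proves Theorem~\ref{thm:scale}, and with it Theorem~\ref{thm:main}. \qed

\medskip
In the three lemmas used above, $b=1/2$. They are proved in Appendices~\ref{app:halfU}--\ref{app:five}.

\begin{lemma}\label{lem:halfU}\leavevmode
\begin{enumerate}
\item If $0<r\leq7/2$, then $u_r<0$ on $[0,(4r+2)/3]$, and $U_r\leq1/2$.
\item If $r\geq2$, then $U_r\leq r/6$.
\end{enumerate}
\end{lemma}

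\begin{lemma}\label{lem:Z}
Let $Z$ be given by \eqref{Z}.
\begin{enumerate}
\item If $0\leq\gamma\leq1$ and $r=7/2-\gamma$, then $z_r(w)\leq\gamma(5/2-\gamma)+(7/4)Z(w)$ for all $w\geq0$.
\item $E_m[Z(W)]\leq2-1/m!$ for every integer $m\geq1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:five}\leavevmode
\begin{enumerate}
\item If $0\leq\gamma\leq1$ and $r=3-\gamma$, then for all $w>0$,
\[
\frac{z_r(w)}r\leq\min\Bigl\{\frac w6,\ \frac{8-\gamma}6,\ \frac12+\frac{15/2-2\gamma}{w}\Bigr\}.
\]
\item For the prior \eqref{half} with $p=5$ and $\tau>1$, $\gamma(w)\geq\sigma/(\sigma+w+5/2)$.
\end{enumerate}
\end{lemma}

\section{Small scales in high dimensions (Proof of Theorem~\ref{thm:small})}\label{sec:small}
By Theorem~\ref{thm:scale} we may assume $\tau\leq1$. Let $m(w)=\int_0^1\kappa^{p/2}e^{-w\kappa}\pi_\tau(\kappa)\,\rd\kappa$, so that $k=-m'/m$ and $m(0)\leq1$.

\medskip
\noindent[\textbf{Part 1}]
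Put $u=\phi-q$, $x=(1-k)/k=w/\phi-1$, and
\[
\rho(w)=\frac12+\frac{\post{\kappa f(\kappa)}}{\post{\kappa}},\qquad
f(\kappa)=\frac{(1-\tau^2)(1-\kappa)}{1-(1-\tau^2)\kappa}.
\]
The function $f$ is nonincreasing with values in $[0,1]$. Hence $\rho\leq3/2$. Also $\rho'\geq0$, because $\rho'$ is minus the covariance of $\kappa$ and $f(\kappa)$ under the posterior weighted by $\kappa$. Equation \eqref{riccati} and the definition of $x$ give
\begin{equation}\label{system}
\phi'=k(\rho-xu),\qquad x'=\frac{1-\phi'/k}{\phi}.
\end{equation}
Let $\Phi=p-2-\sqrt{2p}$. We take $p$ large enough that $\Phi>0$ and $1-q/\Phi\geq3/8$.

We first show that $\phi<\Phi$ everywhere. Otherwise let $w_*$ be the first point at which $\phi=\Phi$. Then $w_*>\Phi$ and $\phi'(w_*)\geq0$, so \eqref{system} gives
\[
w_*\{1-k(w_*)\}=x(w_*)\Phi\leq\frac{3\Phi}{2(\Phi-q)}\leq4.
\]
Since $1-k$ is increasing, it follows that
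\begin{equation}\label{four}
4\geq\int_0^\Phi\{1-k(w)\}\,\rd w\geq\Phi+\log m(\Phi).
\end{equation}
On the other hand, $\pi_\tau(\kappa)\geq(\tau/\pi)\kappa^{-1/2}$. Markov's inequality for a gamma variable with shape $q$ therefore gives
\[
m(\Phi)\geq\frac\tau\pi\int_0^1\kappa^{q-1}e^{-\Phi\kappa}\,\rd\kappa
\geq\frac\tau\pi\,\frac{\Gamma(q)}{\Phi^q}\Bigl(1-\frac q\Phi\Bigr).
\]
By Stirling's formula, uniformly over $\theta^p\leq\tau\leq1$,
\[
\Phi+\log m(\Phi)\geq p\log\bigl(\theta\sqrt{e/2}\bigr)-O(\sqrt p).
\]
For large $p$ this contradicts \eqref{four}.

We next show that $D>0$. Put $A=p-2-\phi$ and $N=D/k=A+2(\rho-xu)$, so that $N(0)=p$. From $\phi<\Phi$ we get
\[
A>\sqrt{2p},\qquad q-u=p+1-\phi>\sqrt{2p},\qquad 4u<2p.
\]
At a zero of $N$, \eqref{system} gives $\phi'=-kA/2$ and $x'=(1+A/2)/\phi$. At such a point,
\[
N'=2\rho'-(1+2x)\phi'-2ux'
\geq\frac{(2-k)A}2-\frac{u(A+2)}\phi
>\frac{A(q-u)-4u}{2\phi}>0.
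\]
But $N'\leq0$ at a first zero, so $N$ has no zero. By \eqref{sure}, $\hat\beta_\tau$ is minimax.

\medskip
\noindent[\textbf{Part 2}]
Choose $\eta>0$ with $\theta e^\eta\sqrt{e/2}<1$, and let $\bar w=(1+\eta)p$. We have $(1-\kappa)\pi_\tau(\kappa)\leq\tau\pi_1(\kappa)$ and $\kappa^{p/2}e^{-\bar w\kappa}\leq(2e)^{-p/2}$. Since $\lambda\leq\tau$ with prior probability $1/2$, we also have $m(\bar w)\geq e^{-\bar w}(1+\tau^2)^{-p/2}/2$. Consequently
\[
1-k(\bar w)=\frac{1}{m(\bar w)}\int_0^1(1-\kappa)\kappa^{p/2}e^{-\bar w\kappa}\pi_\tau(\kappa)\,\rd\kappa
\leq2\tau(1+\tau^2)^{p/2}(e/2)^{p/2}e^{\eta p},
\]
which tends to zero uniformly over $\tau\leq\theta^p$. Take $\|\beta\|^2=(1+\eta)p$. Then $W/p\to1+\eta/2$ in probability, so $P(W\leq\bar w)\to1$. On this event,
$\|\hat\beta_\tau(Y)\|\leq\{1-k(\bar w)\}\sqrt{2\bar w}=o(\sqrt p)$.
Hence $R(\beta)\geq\{1+\eta-o(1)\}p>p$ for large $p$. \qed

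\appendix
\section{Proof of Lemmas~\ref{lem:risk} and \ref{lem:nec}}\label{app:risk}
\noindent[Lemma~\ref{lem:risk}]
By $k'=k^2-\post{\kappa^2}$ and \eqref{parts},
\[
D=pk+wk'-w\post{\kappa^2}=Q+(p-q-b-w)k+wk'.
\]
Integration by parts gives $E_n[Wk'(W)]=E_n[(W-n)k(W)]$. For $n=p/2+j$ we have $p-q-b-n=-(j+a+b)$, which proves \eqref{linear}.

Now $s-d=j+a+b>0$. Let $W$ be gamma with shape $s$, and let $T$ be an independent standard exponential variable. Then $W+T$ is gamma with shape $s+1$ and is independent of $W/(W+T)$, which is $\mathrm{Beta}(s,1)$. Hence
\[
E\bigl[Q(W+T)(1+T/W)^d\bigr]=\frac s{s-d}E_{s+1}[Q(W)].
\]
Since $E_s[\phi(W)]=sE_{s+1}[k(W)]$, \eqref{F} follows from \eqref{linear}.

\medskip
\noindent[Lemma~\ref{lem:nec}]
As $\kappa\to0$, $(1-\kappa)^{b-1}h(\kappa)=h(0)\{1+\alpha\kappa+O(\kappa^2)\}$. By Watson's lemma, for $i=0,1,2$,
\[
\int_0^1\kappa^{q+i-1}(1-\kappa)^{b-1}h(\kappa)e^{-w\kappa}\,\rd\kappa
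=\frac{h(0)\Gamma(q+i)}{w^{q+i}}\Bigl\{1+\frac{\alpha(q+i)}w+O(w^{-2})\Bigr\}.
\]
Thus $k\sim q/w$ and
\[
\frac Dk=p+\phi-\frac{2w\post{\kappa^2}}{k}
=\frac p2-a-2-\frac{(q+2)\alpha}w+O(w^{-2}).
\]
Under either hypothesis there are $c,w_0>0$ such that $D(w)\leq-c/w^2$ for $w>w_0$. The function $D$ is bounded. As $\|\beta\|\to\infty$, we have $P(W\leq w_0)=o(\|\beta\|^{-4})$ and $P(w_0<W\leq\|\beta\|^2)\to1$. Therefore $E[D(W)]\leq-\{c-o(1)\}\|\beta\|^{-4}$, and \eqref{sure} gives the result.

\section{Proof of Lemmas~\ref{lem:F} and \ref{lem:U}}\label{app:general}
\noindent[Lemma~\ref{lem:F}]
The derivative of $\gamma(\cdot)$ is minus the covariance of $\kappa$ and $g(\kappa)$ under the posterior weighted by $1-\kappa$. So $\gamma(\cdot)$ is nonincreasing and $r(\cdot)$ is nondecreasing. Keep $w$, $r=r(w)$ and $\gamma=\gamma(w)$ fixed.

For $0<v\leq w$, \eqref{riccati2} gives
\[
v\phi'(v)\leq\ep\phi(v)-\{v-\phi(v)\}\{\phi(v)-r\},
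\]
and $\phi_r$ satisfies this relation with equality. Hence $\delta=\phi-\phi_r$ satisfies $\delta'\leq\{(\ep-r)/v+k+k_r-1\}\delta$. In other words,
\[
\delta(v)\,v^{r-\ep}\exp\Bigl\{\int_0^v(1-k-k_r)\Bigr\}
\]
is nonincreasing on $(0,w]$. It tends to zero as $v\to0$, because $|\delta(v)|\leq v$ and $1+r-\ep>0$. Therefore
\begin{equation}\label{compare}
\phi(w)\leq\phi_r(w).
\end{equation}

For $v\geq w$, \eqref{riccati2} shows that $\phi'(v)>0$ whenever $\phi(v)\leq r$. Hence $\phi(v)\geq\mu$ for all $v\geq w$, where $\mu=\min\{\phi(w),r\}$. For these $v$,
\[
Q(v)=q-\gamma(v)\{1-k(v)\}\geq q-\gamma\{1-k(v)\}\geq r+\frac{\gamma\mu}v.
\]
Insert this bound in \eqref{F}, and use $I_d=1+(d/w)I_{d-1}$, which follows by integration by parts. The result is
\begin{equation}\label{Flower}
F(w)\geq\chi(rd+\gamma\mu)-w\{\phi(w)-r\}.
\end{equation}
Part 1 follows at once. If $\phi(w)>r$, then $\mu=r$, and Part 2 follows from \eqref{compare}. If $\phi(w)\leq r$ and $w\geq\gamma$, then $w\{r-\phi(w)\}\geq\chi\gamma(r-\mu)$, so \eqref{Flower} gives $F(w)\geq\chi r(d+\gamma)$.

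\medskip
\noindent[Part 1 of Lemma~\ref{lem:U}]
All coefficients of the power series $M(b-1,c,w)+(\ep/b)M(b,c,w)$ are nonnegative. By \eqref{kummer}, $U_r\leq\ep r/b$.

By \eqref{uz}, $u_r'\leq\ep$ wherever $u_r\geq0$. Hence
\begin{equation}\label{slope}
u_r\leq0\text{ on }[0,w_0]\quad\Longrightarrow\quad u_r(w)\leq\ep(w-w_0)^+\text{ for all }w.
\end{equation}
We may take $w_0=r$, because $\phi_r(w)\leq w$. Wherever $u_r>0$ we thus have $w-\phi_r=w-r-u_r\geq bu_r/\ep$, and
\[
wu_r'=\ep\phi_r-(w-\phi_r)u_r\leq\ep(r+u_r)-\frac b\ep u_r^2.
\]
So $u_r$ cannot exceed the positive root of $bu^2=\ep^2(r+u)$. That root is at most $\ep\sqrt{r/b}+\ep^2/b$.

\medskip
\noindent[Part 2 of Lemma~\ref{lem:U}]
Let $\tilde r>r$ and $B\sim\mathrm{Beta}(r+b,\tilde r-r)$. Since $E[B^i]=(r+b)_i/(\tilde r+b)_i$, we have $M(\nu,\tilde r+b,w)=E[M(\nu,r+b,Bw)]$ for $\nu=b-1$ and $\nu=b$. The inequality
\[
M(b-1,c,w)+(U_r/r)M(b,c,w)\geq0\qquad(w\geq0)
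\]
holds for $c=r+b$, and hence also for $c=\tilde r+b$. By \eqref{kummer}, $U_{\tilde r}/\tilde r\leq U_r/r$.

\medskip
\noindent[Part 3 of Lemma~\ref{lem:U}]
Let $C>0$ be the asserted bound. By \eqref{uz}, $z_r'\leq C-z_r$. Since $z_r(0)=0$, we get $z_r\leq C$.

\section{Proof of Lemma~\ref{lem:halfU}}\label{app:halfU}
\noindent[Part 1]
Let $c=r+1/2\leq4$, so that $(4r+2)/3=4c/3$. The ratio $c^i/(c)_i$ is nondecreasing in $c$. For $0\leq w\leq4c/3$ we therefore have
\[
M(-1/2,c,w)\geq M(-1/2,4,16/3)=1-\sum_{i\geq1}e_i,
\]
where $e_1=2/3$ and
\[
\frac{e_{i+1}}{e_i}=\frac{8(2i-1)}{3(i+1)(i+4)}\leq\frac12.
\]
The last inequality holds because $3i^2-17i+28>0$. It follows that
\[
\sum_{i\geq1}e_i\leq e_1+e_2+e_3+2e_4
=\frac23+\frac8{45}+\frac{32}{405}+\frac{128}{1701}=\frac{8494}{8505}<1.
\]
By \eqref{kummer}, $u_r<0$ on $[0,4c/3]$.

Suppose that $u_r$ reaches $1/2$, for the first time at $w_*$. Write $w=4c/3+8t/3$. For $4c/3\leq w\leq w_*$ we have $\phi_r\leq c$, and so
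\[
k_r\leq\frac cw\leq\frac3{4+2t}.
\]
By \eqref{uz}, $u_r'=k_r(1/2+u_r)-u_r$. Since $u_r'(w_*)\geq0$, we have $k_r(w_*)\geq1/2$, which forces $t\leq1$ at $w_*$. Let $w_0>4c/3$ be the last zero of $u_r$ before $w_*$. On $[w_0,w_*]$,
\[
u_r'\leq\frac{3(1/2+u_r)}{4+2t}-u_r.
\]
The function $\bar u=t-t^2/2$ has $\rd\bar u/\rd w=3(1-t)/8$. For $0\leq t\leq1$ it satisfies
\[
\frac{\rd\bar u}{\rd w}-\frac{3(1/2+\bar u)}{4+2t}+\bar u
=\frac{t(1-t)(1+4t)}{4(4+2t)}\geq0.
\]
Hence $(\bar u-u_r)'\geq\{3/(4+2t)-1\}(\bar u-u_r)$ on $[w_0,w_*]$. The difference $\bar u-u_r$ is positive at $w_0$, and so it remains positive. At $w_*$ this gives $u_r<\bar u\leq1/2$, a contradiction.

\medskip
\noindent[Part 2]
By Part 2 of Lemma~\ref{lem:U} it suffices to take $r=2$. By \eqref{kummer} we must show that
\[
S(w)=M(1/2,5/2,w)+6M(-1/2,5/2,w)
=\sum_{i\geq0}\frac{2i-7}{2i-1}\frac{(1/2)_i}{(5/2)_i}\frac{w^i}{i!}
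\]
is nonnegative for $w\geq0$. Drop the terms with $i\geq8$, put $w=6.5v$, and round the coefficients down:
\begin{align*}
S(w)&\geq7-w-\frac{3w^2}{70}-\frac{w^3}{630}+\frac{w^4}{5544}
+\frac{w^5}{17160}+\frac{w^6}{102960}+\frac{w^7}{795600}\\
&\geq7-6.5v-1.82v^2-0.44v^3+0.32v^4+0.67v^5+0.73v^6+0.61v^7.
\end{align*}
We have $v^i\leq1+(i/4)(v^4-1)$ for $i\leq4$, and the reverse inequality for $i\geq4$. Therefore $S(w)\geq0.57+0.455(v^4-1)>0$.

\section{Proof of Lemma~\ref{lem:Z}}\label{app:Z}
The function $Z$ is continuous and nonnegative. For $w\neq w_1$ it satisfies
\begin{equation}\label{Zode}
Z'=1_{\{w>w_1\}}-Z+\frac{11}{2w}Z.
\end{equation}
It is bounded, since $Z'\leq1-Z/2$ for $w\geq11$.

\medskip
\noindent[Part 1]
Let $G=\gamma(5/2-\gamma)$, $c=r+1/2=4-\gamma\in[3,4]$ and $w_0=4c/3$. By Lemma~\ref{lem:halfU} and \eqref{slope}, $u_r(w)\leq(w-w_0)^+/2$. Wherever $u_r>0$ we thus have
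\[
w-\phi_r-\frac32\geq w_0-r-\frac32=\frac c3-1\geq0,
\]
and \eqref{uz} gives $z_r'=r/2-(w-\phi_r-3/2)u_r\leq r/2$. Hence $z_r(w)\leq(r/2)(w-w_0)^+$. Moreover,
\[
G-\frac r2(w_1-w_0)=G-\frac{(7/2-\gamma)(10\gamma-1)}{15}
=\frac{(1-\gamma)(7+10\gamma)}{30}\geq0.
\]
So $z_r\leq G$ on $[0,w_1]$.

Let $L=z_r-G$. At points $w>w_1$ where $L>0$, we use \eqref{uz} and $\phi_r+3/2\leq r+2\leq11/2$ to obtain
\[
L'\leq\frac74-\frac\gamma2+\Bigl(\frac{11}{2w}-1\Bigr)(L+G)
\leq\frac74+\Bigl(\frac{11}{2w}-1\Bigr)L.
\]
The second inequality holds because $\{11/(2w)-1\}G\leq(3/52)(5\gamma/2)\leq\gamma/2$. By \eqref{Zode}, the difference $\delta=L-(7/4)Z$ satisfies $\delta'\leq\{11/(2w)-1\}\delta$ wherever it is positive. Since $\delta(w_1)\leq0$, Gr\"onwall's inequality gives $\delta\leq0$ on $[w_1,\infty)$.

\medskip
\noindent[Part 2]
Let
\[
x_m=E_m[Z(W)],\qquad P_m=E_{m+1}[1_{\{W>w_1\}}]=e^{-w_1}\sum_{i=0}^m\frac{w_1^i}{i!}.
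\]
For $m\geq1$, integration by parts gives $E_{m+1}[Z'(W)]=x_{m+1}-x_m$. Also $E_{m+1}[Z(W)/W]=x_m/m$. Taking expectations in \eqref{Zode}, we find
\begin{equation}\label{rec}
2x_{m+1}=P_m+\Bigl(1+\frac{11}{2m}\Bigr)x_m.
\end{equation}
In the same way, $E_1[Z'(W)]=x_1$ and $E_1[Z(W)/W]\leq x_1/w_1$ give $2x_1\leq P_0+(55/52)x_1$. As $P_0=e^{-5.2}=0.0055165\ldots$, we have $x_1\leq0.006$. Iterating \eqref{rec}, with every entry rounded upward, gives the following bounds.
\begin{center}\small
\begin{tabular}{c|ccccccccccc}
$m$&1&2&3&4&5&6&7&8&9&10&11\\\hline
$P_m\leq$&.035&.109&.239&.407&.581&.733&.845&.919&.961&.983&\\
$x_m\leq$&.006&.037&.124&.296&.555&.874&1.205&1.499&1.725&1.871&1.942
\end{tabular}
\end{center}
The assertion therefore holds for $m\leq11$. If it holds for some $m\geq11$, then \eqref{rec} gives
\[
x_{m+1}\leq\frac12+\frac34\Bigl(2-\frac1{m!}\Bigr)\leq2-\frac1{(m+1)!},
\]
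and the result follows by induction.

\section{Proof of Lemma~\ref{lem:five}}\label{app:five}
\noindent[Part 1]
Let $\zeta=z_r/r$. Part 2 of Lemma~\ref{lem:halfU} gives $U_r\leq r/6\leq1/2$, and hence $\zeta\leq w/6$. Part 3 of Lemma~\ref{lem:U} gives $\zeta\leq1/2+(r+2)/6=(8-\gamma)/6$. For the third bound let $V=w(\zeta-1/2)$. By \eqref{uz},
\[
V'+V=\Bigl(\phi_r+\frac52\Bigr)\zeta-\frac12
\leq\frac{(6-\gamma)(8-\gamma)}6-\frac12\leq\frac{15}2-2\gamma.
\]
Since $V(0)=0$, we conclude that $V\leq15/2-2\gamma$.

\medskip
\noindent[Part 2]
Let $E^*$ denote expectation under the density proportional to $\kappa^2(1-\kappa)^{1/2}e^{-w\kappa}/(1+\sigma\kappa)$. By \eqref{gamma} and Jensen's inequality,
\[
\gamma(w)=E^*\Bigl[\frac\sigma{\sigma+1/\kappa}\Bigr]\geq\frac\sigma{\sigma+E^*[1/\kappa]}.
\]
Let $K_i=\int_0^1\kappa^i(1-\kappa)^{1/2}e^{-w\kappa}\,\rd\kappa$. Since $\kappa/(1+\sigma\kappa)$ is increasing and $1/\kappa$ is decreasing, the covariance inequality gives $E^*[1/\kappa]\leq K_0/K_1$. Integrating the derivative of $\kappa(1-\kappa)^{3/2}e^{-w\kappa}$ over $(0,1)$ gives
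\[
K_0=\frac52K_1+w(K_1-K_2)\leq\Bigl(w+\frac52\Bigr)K_1,
\]
which proves the assertion.

\end{document}
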